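# EXACT AUTOENCODING OBJECTIVES: NEAR-MAXIMAL INFORMATION AT EVERY LAGRANGE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many objectives for latent variable models are Lagrangian relaxations of one problem: optimize the mutual information between data and code, subject to consistency between encoder and decoder. We ask whether an objective with fixed multipliers can force an informative code while keeping consistency exact. In the Information-Autoencoding family with the usual divergences, it cannot. We then add one likelihood-based penalty to the ELBO and show that every minimizer is consistent, whatever the multiplier. Under a uniform prior, every minimizer is also within $\log 3$ nats of the largest possible information, at each data point. This constant is optimal. The result rests on a coupling theorem: any two finite distributions have a coupling in which each atom is at least a third of the smaller of its two marginal masses. For $m$ distributions, the optimal fraction is $(1+o(1))/m$.

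## 1 INTRODUCTION

A variational autoencoder with a flexible decoder can maximize its evidence lower bound (ELBO) while ignoring the latent code (Chen et al., 2016). A common remedy is to reward mutual information. Zhao et al. (2018) showed that InfoGAN, InfoVAE, ALICE, CycleGAN and $\beta$-VAE belong to a single *Information-Autoencoding family*. Each member is a Lagrangian of a primal problem that optimizes mutual information subject to equality of the generative and inference distributions. They observed that fixed multipliers need not solve this problem. They also suggested that fixed multipliers are adequate when the model is flexible and the information is bounded.¹

Other approaches give up either the fixed multiplier or the aim of maximal information. The Lagrangian VAE (Zhao et al., 2018) and GECO (Rezende and Viola, 2018) choose constraint tolerances and optimize the multipliers. Free bits (Kingma et al., 2016), target rates (Alemi et al., 2018) and $\delta$-VAEs (Razavi et al., 2019) choose a rate in advance, although the rates that a consistent model can attain depend on the unknown data.

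In this paper we ask for one fixed objective whose minimizers, for all data, are exactly consistent and nearly as informative as possible. With the usual divergences, no member of the family has this property, even for a binary code. However, the primal problem admits an extra constraint that is always feasible: *for every pair $(x,z)$ that occurs, either the encoder or the decoder gives it probability at least $1/3$.* Penalizing violations of this constraint introduces no bias, and satisfying it forces the code to be informative.

Feasibility is a statement about couplings. Maximizing information over consistent models is the minimum-entropy coupling problem, which is NP-hard (Kovačević et al., 2015). It can be approximated to within one bit (Cicalese et al., 2019), to within $1/e$ nats (Compton et al., 2023), and to any fixed accuracy (Compton, 2025). These guarantees concern averages. We need a bound on every atom, and even the optimal coupling need not satisfy one. For two *uniform* distributions the bound is known: it is the one-third theorem for Alan Frank's muffin problem (Cui et al., 2018; Chatwin, 2019). We prove that the same constant holds for arbitrary distributions, and we find the asymptotically optimal constant for many distributions.

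Section 2 defines exactness and examines existing objectives. Section 3 states the coupling theorems. Section 4 derives the new objective and its lower bounds. All proofs are in Appendix B.

¹ See Section 4.1 of the anonymous first version of their paper. Our references to their sections and definitions follow that version.

## 2 EXACT OBJECTIVES

Fix a prior $p(z)>0$ on a set $\mathcal Z$ of $N\ge2$ codes. A *data distribution* is a distribution $q(x)>0$ on any finite set $\mathcal X$. A *model* consists of an encoder $q(z|x)$ and a decoder $p(x|z)$, both unrestricted. It defines two joint distributions,

$$q(x,z)=q(x)q(z|x),\qquad p(x,z)=p(z)p(x|z),$$

with mutual informations $I_q$ and $I_p$. Logarithms are natural, and $[t]_+=\max(t,0)$. Up to a constant that depends only on the data, the negative ELBO is

$$\mathcal L_{\rm ELBO}=D_{\rm KL}(q(x,z)\,\|\,p(x,z)).$$

### 2.1 Consistency and Exactness

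A model is *consistent* if $q(x,z)=p(x,z)$. Consistent models correspond one to one to couplings of $q(x)$ and $p(z)$. We call the independent coupling the *collapsed* model, and write $I^*$ for the largest mutual information of any coupling.

**Definition 1 (Exactness).** *An objective is **exact** if, for every data distribution, it attains its minimum and all of its minimizers are consistent.*

**Definition 2 (Deficit).** *The **deficit** of an exact objective is the supremum of $I^*-I_q$ over all data distributions and all minimizers.*

The ELBO is exact. Its deficit is the full entropy of the prior, because the collapsed model is always a minimizer.

### 2.2 Relationship with Existing Models

The Information-Autoencoding family (Zhao et al., 2018, Definition 5) consists of objectives

$$\mathcal L=\alpha_1I_p+\alpha_2I_q+\sum_{j}\lambda_j\mathfrak D_j,\qquad \lambda_j>0.\tag{1}$$

Each $\mathfrak D_j$ is a divergence between the two joints, a divergence between corresponding marginals, or an average of divergences between corresponding conditionals.

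Call a divergence *regular* if, for each fixed $\mu$, both $D(\mu\|\nu)$ and $D(\nu\|\mu)$ are $O(\|\mu-\nu\|_1)$ as $\nu\to\mu$ with the same support. Every $f$-divergence with $f$ finite on $(0,\infty)$ is regular, including total variation. So are maximum mean discrepancy and the Wasserstein-1 distance.

**Theorem 1.** *Consider any prior and any objective (1) with regular divergences. If $\alpha_1+\alpha_2<0$, the objective is not exact. If it is exact, the collapsed model is a minimizer for every data distribution.*

Existing models therefore fall into two groups.

**1)** VAE, ALI/BiGAN and $\beta$-VAE with $\beta\ge1$ are exact, but allow collapse.

**2)** InfoGAN, the information-maximizing InfoVAE, ALICE, CycleGAN and $\beta$-VAE with $\beta<1$ are not exact, however large their multipliers.

Mutual information is at most $\log N$ here, so boundedness does not make a fixed multiplier exact. The reason is that moving the data by $\epsilon$ can lower $I^*$ by order $\epsilon\log(1/\epsilon)$, while a model that ignores the move pays only $O(\epsilon)$.

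## 3 A CONSTRAINT THAT IS ALWAYS FEASIBLE

### 3.1 Confidence and Pointwise Information

**Definition 3 (Confidence).** *The **confidence** of a model at $(x,z)$ is*

$$c(x,z)=\max\{p(x|z),\,q(z|x)\}.$$

For a consistent model and a pair of positive probability, define the pointwise information and its ceiling by

$$i(x,z)=\log\frac{q(x,z)}{q(x)p(z)},\qquad \bar\imath(x,z)=\min\Big\{\log\frac1{q(x)},\ \log\frac1{p(z)}\Big\}.$$

Consistency gives

$$c(x,z)=\frac{q(x,z)}{\min\{q(x),p(z)\}},\qquad\text{and hence}\qquad i(x,z)=\bar\imath(x,z)+\log c(x,z).\tag{2}$$

The ceiling depends on the unknown data distribution. The distance to the ceiling can be read from the encoder and decoder alone. We therefore ask how much confidence can be required without ever ruling out consistency.

### 3.2 The Coupling Theorem

An *atom* of a coupling is a point of positive probability.

**Theorem 2.** *Any two distributions $a,b$ on finite sets have a coupling $\gamma$ such that every atom satisfies*

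$$\gamma(x,z)\ \ge\ \tfrac13\min\{a(x),b(z)\}.$$

*The constant $1/3$ cannot be increased.*

The proof uses one threshold to divide the points of *both* distributions into large and small ones. The small points of each distribution are cut into pieces that fill the large points of the other. The two filling problems have the same shortfall, and the threshold is chosen so that at most two atoms between large points make it up.

To solve each filling problem, we adapt the construction for uniform muffins in Chatwin (2019, Algorithm 2). Some points are cut into exact thirds, and these thirds keep a chain of two-piece cuts balanced. The whole construction takes one sort and a linear number of arithmetic operations.

### 3.3 More Than Two Groups of Variables

Zhao et al. propose extending their analysis beyond two groups of variables. With $m$ groups, the analogous constraint asks that, at each atom, some one variable predict all the others with probability above a threshold. The largest threshold that is always feasible is asymptotic to $1/m$.

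**Theorem 3.** *Any $m\ge2$ distributions $a_1,\dots,a_m$ on finite sets have a coupling $\gamma$ such that every atom satisfies*

$$\gamma(x_1,\dots,x_m)\ \ge\ \frac{\min_j a_j(x_j)}{m+12\sqrt m+15}.$$

*The denominator cannot be replaced by any number smaller than $m$.*

Thus the best uniform bound on $\log(\min_j a_j/\gamma)$ is $\log m+o(1)$. By contrast, the additive guarantees for the entropy of a coupling do not grow with $m$ (Li, 2021; Compton et al., 2023).

## 4 APPLICATIONS

### 4.1 An Exact Likelihood-Based Objective

For $\lambda>0$, define

$$\mathcal L_\lambda=\mathcal L_{\rm ELBO}+\lambda\,\mathbb E_{q(x,z)}\Big[\log\frac1{3\max\{p(x|z),\,q(z|x)\}}\Big]_+.\tag{3}$$

The penalty uses only the sample and the log-likelihoods that are already needed for the ELBO. Our guarantee depends on the prior through its *spread*

$$\sigma=\min_{t\in\mathbb R}\ \mathbb E_{p(z)}\Big|\log\frac1{p(z)}-t\Big|,$$

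which is zero for a uniform prior.

**Theorem 4.** *For every prior and every $\lambda>0$, the objective $\mathcal L_\lambda$ is exact and has minimum value $0$. Moreover:*

***1)*** *Every minimizer satisfies $\bar\imath(x,z)-\log3\le i(x,z)\le\bar\imath(x,z)$ at every atom.*

***2)*** *The deficit is at most $\sigma+\log3$.*

***3)*** *If the prior is uniform and $\lambda\ge1$, every model with $\mathcal L_\lambda\le\epsilon$ satisfies*

$$D_{\rm KL}(q(x,z)\|p(x,z))\le\epsilon,\qquad I_q\ge I^*-\log3-\epsilon-\sqrt\epsilon.$$

Under a uniform prior the ceiling depends only on $x$. Part 1 then gives a guarantee for each data point: its rate $D_{\rm KL}(q(z|x)\|p(z))$ is within $\log3$ of the largest rate it has in any consistent model. Part 3 shows that exact optimization is unnecessary, with an error that does not depend on the sizes of $\mathcal X$ and $\mathcal Z$.

### 4.2 Optimality

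We compare (3) with all regularizers that reward confidence on a single sample.

**Definition 4.** *A **monotone regularizer** is a functional*

$$R=\mathbb E_{q(x,z)}\,g\big(p(z),\,p(x|z),\,q(z|x)\big),$$

*where $g:(0,1]^3\to\mathbb R$ is nonincreasing in each of its last two arguments. It is **safe** for a prior if $\mathcal L_{\rm ELBO}+\lambda R$ is exact for every $\lambda>0$.*

The objective is taken to be $+\infty$ whenever $\mathcal L_{\rm ELBO}$ is. Reconstruction loss, encoder entropy and the penalty in (3) are all monotone. We assume no continuity, and $g$ may be designed for the given prior.

**Theorem 5.** *For the uniform prior on $N\ge10$ codes:*

***1)*** *There is a data distribution for which every consistent model has an atom with $i(x,z)\le\bar\imath(x,z)-\log3$.*

***2)*** *For every safe monotone regularizer, $g(1/N,\cdot,\cdot)$ is constant on $[1/3,1]^2$, and $\mathcal L_{\rm ELBO}+\lambda R$ has deficit at least $\log3$.*

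*For an arbitrary prior:*

***3)*** *For every safe monotone regularizer, $\mathcal L_{\rm ELBO}+\lambda R$ has deficit at least $\sigma-2$.*

By part 1, no exact objective of any kind improves the pointwise bound in Theorem 4. Among safe monotone regularizers, the best deficit is exactly $\log3$ for these uniform priors. For every prior it lies between $\sigma-2$ and $\sigma+\log3$.

### 4.3 Extensions and Limitations

The term $\sigma$ disappears if the penalty may compare two samples. Order $\mathcal Z$ by nondecreasing prior probability, and order $\mathcal X$ arbitrarily. Let $w(x,z)=p(x,z)/q(z|x)$. Say that two independent samples $(x,z),(x',z')$ from $q$ *cross* if $(w(x,z),x)$ precedes $(w(x',z'),x')$ lexicographically while $z$ comes strictly after $z'$.

**Proposition 1.** *For every prior and every $\lambda>0$, the objective $\mathcal L_{\rm ELBO}+\lambda\Pr(\mathrm{cross})$ is exact and has deficit at most $4/e$.*

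This penalty is discontinuous and gives no pointwise guarantee. We include it to show the scope of Theorem 5.

Our analysis has two limitations. First, it concerns population objectives on finite spaces with unrestricted models. We make no claim about gradient descent or restricted architectures, and we report no experiments. Second, parts 2 and 3 of Theorem 5 cover only monotone regularizers. Other exact objectives may have a smaller deficit.

## 5 CONCLUSION

With regular divergences, every member of the Information-Autoencoding family either allows collapse or is inconsistent on some data. A penalty on confidence below $1/3$ avoids both problems at every multiplier. Under a uniform prior it gives up at most $\log3$ nats, and its threshold cannot be raised.

Two questions remain open: the exact constant in Theorem 3 for each $m\ge3$, and the smallest deficit of a continuous regularizer that is not monotone.

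## A EXAMPLES OF COUPLINGS

**Example 1:** Take the marginals $(\frac12+\epsilon,\frac12-\epsilon)$ and $(\frac12,\frac12)$. A coupling of maximal information has atoms $\frac12$, $\frac12-\epsilon$ and $\epsilon$. The last atom has confidence $2\epsilon$. An exact solution of the primal problem can therefore be arbitrarily far below the pointwise ceiling.

**Example 2:** Take uniform distributions on three data points and four codes. The coupling

$$\frac1{24}\begin{pmatrix}3&0&3&2\\3&3&0&2\\0&3&3&2\end{pmatrix}$$

has confidence $1/2$ at the atoms of the first three columns and $1/3$ in the last column. By Lemma 3 below, no coupling has a larger minimum confidence.

## B PROOFS

### B.1 The Information-Autoencoding Family

*Proof of Theorem 1.* Put $\alpha=\alpha_1+\alpha_2$. On consistent models, $\mathcal L=\alpha I_q$. If $\alpha\ge0$ and $\mathcal L$ is exact, its minimum is therefore nonnegative, and the collapsed model attains $0$. It remains to show that $\mathcal L$ is not exact when $\alpha<0$.

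Let $z_0$ be a most likely code, let $\pi=p(z_0)$, and let $H$ be the entropy of the prior. Take $\mathcal X=\mathcal Z$. Obtain the data distribution from the prior by moving a small mass $\epsilon$ from another point to $z_0$.

In a consistent model, every probability $q(z|x=z_0)$ is at most $1-\delta$, where $\delta=\epsilon/(\pi+\epsilon)\le1/2$. This conditional distribution is majorized by $(1-\delta,\delta)$, so its entropy is at least $\delta\log(1/\delta)$. Hence $I_q\le H-\epsilon\log(\pi/\epsilon)$. Every consistent model thus has

$$\mathcal L\ge\alpha H+|\alpha|\,\epsilon\log(\pi/\epsilon).$$

Now let the encoder and decoder both be the identity. Then $I_p=H$ and $I_q=H+O(\epsilon)$. All corresponding conditionals agree, and the joint and marginal divergences are $O(\epsilon)$ by regularity. This model has $\mathcal L=\alpha H+O(\epsilon)$, so it beats every consistent model when $\epsilon$ is small. □

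### B.2 The Coupling Theorems

**Lemma 1 (Filling).** *Let supplies $b_1\ge\dots\ge b_k$ lie in $(0,\tau]$, and let demands $r_1,\dots,r_n\ge0$ have the same total. Suppose that either $n=1$, or*

$$r_1,r_n\ge\tau/3\qquad\text{and}\qquad r_2,\dots,r_{n-1}\ge\tau.$$

*Then the supplies can be cut and distributed to meet the demands exactly. Each supply is cut either into three equal pieces, or into two pieces that are each at least a third of it.*

*Proof.* The case $n=1$ is immediate. For $n\ge2$ the total exceeds $(n-2)\tau$, so $k\ge n-1$. Cut $b_n,\dots,b_k$ into thirds, and call these pieces *crumbs*. Each crumb has size at most $b_j/3$ for every $j\le n-1$.

For $j=1,\dots,n-1$, step $j$ completes demand $j$ and uses up supply $b_j$. At the start of the step, later demands are untouched, and the unmet part $r$ of demand $j$ satisfies $r\ge\tau/3\ge b_j/3$. This holds for $j=1$.

While $r>2b_j/3$, give demand $j$ a crumb. A crumb is always available. Otherwise the remaining supply would be

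$$b_j+\dots+b_{n-1}\le b_j+(n-1-j)\tau,$$

whereas the remaining demand would exceed $2b_j/3+(n-1-j)\tau+\tau/3$. This contradicts the equality of the totals.

Each crumb leaves $r>b_j/3$, so the loop ends with $r\in[b_j/3,\,2b_j/3]$. Cut $b_j$ into a piece $r$ for demand $j$ and a piece $b_j-r\le2\tau/3$ for demand $j+1$. If $j+1<n$, that demand still lacks at least $\tau/3$, as the next step requires.

After step $n-1$, give all remaining crumbs to demand $n$. It is met exactly because the totals agree. □

The next lemma is needed only for Theorem 3.

**Lemma 2 (Refinement).** *Let $m\ge2$, and let at most $m$ targets in $[1/3,1/2]$ be given. A unit mass can be divided into parts of size at least $1/(m+12\sqrt m+15)$ so that the parts can be grouped into three equal thirds, and each target is the sum of some of the parts.*

*Proof.* Let $s=\lceil\sqrt m\rceil\ge2$. Let $r$ be the least multiple of $3$ with $r\ge s$, and put $B=s(s+2)$. Then $B\le2s^2$ and $r(s+1)\le(s+2)(s+1)\le3s^2$. Start with

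- $r$ *blocks* of size $B$,
- $3s$ parts of size $s$,
- $r$ parts of size $s+1$.

Their total is $K=rB+3s^2+r(s+1)\le rB+6s^2$. All three counts are multiples of $3$, so these pieces can be grouped into equal thirds.

An integer in $[s^2,3s^2)$ can be written as $js+\ell$ with $0\le\ell<s\le j<3s$. It is then the sum of $\ell$ parts of size $s+1$ and $j-\ell$ parts of size $s$. Since $B\le2s^2$, every integer in

$$J=[\,s^2,\ 3s^2+(r-1)B\,)$$

is a sum of initial pieces that avoids any one prescribed block.

Assign each target to a block, with at most $s$ targets per block. This is possible because $rs\ge m$. For a target $t$, put $n=\lfloor tK\rfloor-s$. Then $n\in J$, because $K/3$ is an integer and

$$n\ge K/3-s\ge s^2,\qquad n<K/2\le3s^2+(r-1)B.$$

Cut a part of size $tK-n\in[s,s+1)$ from the block assigned to $t$. Together with a representation of $n$ that avoids this block, it gives a sum equal to $tK$.

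Subdividing a block preserves every sum that uses the whole block. Each block keeps a remainder of at least $B-s(s+1)=s$, so all final parts have size at least $s$. Rescale by $1/K$, and note that

$$K/s\le(s+2)^2+6s\le m+12\sqrt m+15.\qquad\square$$

*Proof of existence in Theorems 2 and 3.* Call the support points of the $m$ distributions *items*, and write $|y|$ for the mass of item $y$. Let $u_j$ be a heaviest item of distribution $j$. Relabel so that $u_1$ is the lightest of $u_1,\dots,u_m$. Rescale so that $|u_1|=1$. Each distribution now has the same total mass $T\ge1$.

**1) Choice of threshold.** Initially, declare $u_1$ *large*, together with all items of mass at least $1$ in distributions $2,\dots,m$. Every other item is *small* and has mass at most $1$. Let $S_j$ be the small mass of distribution $j$, and set

$$\Delta=T-\sum_jS_j.$$

While $\Delta<1/3$, declare a heaviest small item large. This process stops, since $\Delta=T\ge1$ when no small items remain.

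Let $\tau\le1$ be the least mass of a large item at the end. Every small item has mass at most $\tau$. We also have

$$1/3\le\Delta\le1/3+\tau.\tag{4}$$

Indeed, if any item was promoted, the last promotion added $\tau$ to a value below $1/3$. If none was, then $S_1=T-1$, so $\Delta\le1=\tau$. Finally, the large mass of distribution $j$ is

$$T-S_j=\Delta+\sum_{\ell\ne j}S_\ell.\tag{5}$$

**2) Atoms between large items.** Write $\Delta=f+h$ with

$$f\in[1/3,\ 1-\tau/3],\qquad h\in\{0\}\cup[\tau/3,\ 2\tau/3].$$

This is possible because such sums cover $[1/3,\,1-\tau/3]$ and $[(1+\tau)/3,\,1+\tau/3]$. Since $\tau\le1$, these two intervals cover the range in (4).

Let $v_j$ be a lightest large item of distribution $j$. Choose it different from $u_j$ if that distribution has at least two large items. Place mass $f$ on $(u_1,\dots,u_m)$ and mass $h$ on $(v_1,\dots,v_m)$. We have $\min_j|u_j|=1$ and $\min_j|v_j|=\tau$. So each of these masses is either zero or at least a third of its smallest marginal mass.

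**3) Filling the large items.** Fix $j$. As demands, take the masses of the large items of distribution $j$, after subtracting $f$ at $u_j$ and $h$ at $v_j$. As supplies, take the small items of all other distributions. The totals agree by (5).

If there is only one demand, it is nonnegative by (5). Otherwise the demands at $u_j$ and $v_j$ are at least $\tau/3$, and the others are at least $\tau$. Lemma 1 applies in both cases. It cuts every small item outside distribution $j$ into pieces, each labelled by a large item of distribution $j$.

**4) Assembly.** Doing step 3 for every $j$ gives each small item $y$ a total of $m-1$ labelled partitions, one for each other distribution.

If $m=2$, place the mass of each piece on the pair formed by $y$ and the label of the piece. This mass is at least $|y|/3$.

For general $m$, apply Lemma 2 to $y$. The targets are the smaller fractions in its two-piece partitions. For each other distribution, the resulting parts can be grouped to reproduce the pieces of the corresponding partition. Each part thus inherits one label from each other distribution. Place its mass on the tuple formed by $y$ and these labels. This mass is at least $|y|/(m+12\sqrt m+15)$.

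A small item occurs only in its own tuples, so it receives its full mass. A large item receives its demand from step 3 and its share of $f$ and $h$. All marginals are therefore correct. Adding masses placed on the same tuple preserves the lower bounds. □

For sharpness we use a standard counting argument from the muffin problem.

**Lemma 3.** *If $2N/3<k\le3N/4$, every coupling of the uniform distributions on $k$ and $N$ points has an atom of mass at most $1/(3N)$.*

*Proof.* Write the coupling as a $k\times N$ matrix and multiply it by $N$. Suppose all nonzero entries exceed $1/3$. Each column sums to $1$, so it has one or two nonzero entries. Split each lone entry into halves. There are now $2N$ pieces, each smaller than $2/3$. Each row sums to $N/k\ge4/3$, so it contains at least three pieces. This gives $3k\le2N$, a contradiction. □

*Proof of sharpness in Theorems 2 and 3.* For Theorem 2, take $k=3$ and $N=4$ in Lemma 3.

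For Theorem 3, we use the fact that generic marginals require many atoms (see also Compton et al., 2023, Section 5). Choose $m$ distributions on $n$ points with all masses at least $(1-\epsilon)/n$. Choose them so that the first $n-1$ masses of all the distributions, together with $1$, are linearly independent over $\mathbb Q$.

In any coupling, each of these $m(n-1)+1$ numbers is a sum of atom masses. Hence there are at least that many atoms, and one has mass at most $1/(m(n-1)+1)$. Any valid denominator is therefore at least $(1-\epsilon)(m(n-1)+1)/n$. Let $n\to\infty$ and $\epsilon\to0$. □

### B.3 The Exact Objective

*Proof of Theorem 4.* Both terms of (3) are nonnegative. By Theorem 2 and (2), some consistent model makes both zero. The minimizers are therefore exactly the consistent models with $c\ge1/3$ at every atom. This proves exactness, and part 1 follows from (2).

For part 2, write $A=\log(1/q(x))$ and $B=\log(1/p(z))$. For every $t$,

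$$\min(A,t)-[t-B]_+\ \le\ \min(A,B)\ \le\ \min(A,t)+[B-t]_+.$$

The expectations of the two outer expressions depend only on the marginals, and they differ by $\mathbb E|B-t|$. So $\mathbb E\,\bar\imath$ varies by at most $\sigma$ between couplings. An optimal coupling has $I^*\le\mathbb E\,\bar\imath$, and a minimizer has $I_q\ge\mathbb E\,\bar\imath-\log3$. Hence $I^*-I_q\le\sigma+\log3$.

For part 3, let $\rho(x,z)$ be the penalty inside the expectation in (3), so that $\log c\ge-\log3-\rho$. Write $\mathcal L_{\rm ELBO}=K_1+K_2$, where

$$K_1=D_{\rm KL}(q(z)\|p(z)),\qquad K_2=D_{\rm KL}(q(x,z)\|q(z)p(x|z)).$$

Put $U=\log\frac{q(z)}{p(z)}$ and $V=\log\frac{p(x|z)}{q(x|z)}$. At an atom of $q$,

$$\log\frac{q(x,z)}{q(x)q(z)}=\log q(z|x)+\log N-U=\log p(x|z)+\log\frac1{q(x)}-V.$$

Use the expression with the larger likelihood and take expectations. Since $\mathbb E\min\{\log(1/q(x)),\log N\}\ge I^*$, we obtain

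$$I_q\ge I^*-\log3-\mathbb E_q\rho-\mathbb E_q[U]_+-\mathbb E_q[V]_+.$$

For any distributions $\mu,\nu$, the bound $\log t\le t-1$ and Pinsker's inequality give

$$\mathbb E_\mu[\log(\nu/\mu)]_+\le\tfrac12\|\mu-\nu\|_1\le\sqrt{D_{\rm KL}(\mu\|\nu)/2}.$$

Thus $\mathbb E_q[V]_+\le\sqrt{K_2/2}$ and $\mathbb E_q[U]_+=K_1+\mathbb E_q[-U]_+\le K_1+\sqrt{K_1/2}$. The two square roots sum to at most $\sqrt{K_1+K_2}$. The claim follows because $K_1+K_2+\mathbb E_q\rho\le\epsilon$ when $\lambda\ge1$. □

### B.4 Lower Bounds

*Proof of Theorem 5.* **Part 1.** Let $k=\lfloor3N/4\rfloor$. For $N\ge10$ we have $k\ge(3N-3)/4>2N/3$. Take data uniform on $k$ points. By Lemma 3, every consistent model has an atom with $c\le1/3$. Now apply (2).

**A consequence of safety.** Write $g_z(s,t)=g(p(z),s,t)$. Subtract a constant so that $\min_zg_z(1,1)=0$. By monotonicity, every $g_z$ is nonnegative. Any consistent model with $R=0$ is therefore a minimizer for every $\lambda$.

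Fix a data distribution, and suppose some model has $R=0$ and $\mathcal L_{\rm ELBO}=K<\infty$. By safety, the minimum of the objective is $\lambda R^*$, where $R^*$ is the attained minimum of $R$ over consistent models. So $\lambda R^*\le K$ for all $\lambda$, and some consistent model has $R=0$.

Apply this first to data on a single point, encoded deterministically by a code with $g_z(1,1)=0$. The only consistent model has $p(x|z)=1$ and $q(z|x)=p(z)$. Hence

$$g_z(1,t)=0\qquad\text{for every }z\text{ and every }t\ge p(z).\tag{6}$$

Now take any data on at most $N$ points. An injective encoder, with a decoder that inverts it, has finite $\mathcal L_{\rm ELBO}$. It also has $R=0$ by (6). So *for all data on at most $N$ points, some consistent model has $R=0$.*

**Part 2.** Apply this statement to the data from part 1. It shows that $g(1/N,\cdot,\cdot)$ vanishes at a point of $(0,1/3]^2$. By monotonicity it vanishes on $[1/3,1]^2$.

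Now let $x$ be uniform on the integers modulo $N$, and let $z$ be uniform on $\{x,x+1,x+2\}$. This consistent model has $R=0$, so it is a minimizer. Its information is $\log N-\log3$, while $I^*=\log N$.

**Part 3.** Apply the same statement to data uniform on $N$ points. Each code occurs in some atom, and there $p(x|z)\le\min\{1,1/(Np(z))\}$. Hence

$$g_z(1/n_z,1)=0,\qquad\text{where } n_z=\max\{1,\lfloor Np(z)\rfloor\}.\tag{7}$$

Lay out the codes as consecutive intervals of lengths $p(z)$ in $[0,1]$, in order of nonincreasing probability. Put $B(u)=\log(1/p(z))$ on the interval of $z$. Let $z^*$ be a code whose interval contains $1/2$. The codes after $z^*$, which we call *tail codes*, occupy $[1-\mu,1]$ for some $\mu\le1/2$. If $\mu=0$, the prior is uniform on two points and the claim is trivial. Assume $\mu>0$.

Take $t=\log(1/p(z^*))$ in the definition of $\sigma$. Using $B\ge0$ and $p(z^*)\log(1/p(z^*))\le1/e$, we get

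$$\sigma\le\int_{1/2}^1B-\int_0^{1/2}B\le\int_{1-\mu}^1B-\int_0^\mu B+\frac1e.\tag{8}$$

Define a data distribution with one point $x_0$ of mass $\mu$ and, for each non-tail code $z$, with $n_z$ points of mass $p(z)/n_z<2/N$. Couple $x_0$ to the tail codes, and couple each other point to its own code. By (6) and (7), this model has $R=0$, so it is a minimizer. Its conditional entropy is

$$H(z|x)=\int_{1-\mu}^1B+\mu\log\mu.\tag{9}$$

For comparison, lay out the data points in $[0,1]$ with $x_0$ first, and couple points to codes by the overlap of their intervals. The interval of $x_0$ covers at most one code partially, say with overlap $\ell$. Since $\ell\log(p(z)/\ell)\le1/e$, the contribution of $x_0$ to $H(z|x)$ is at most

$$\int_0^\mu B+\mu\log\mu+\frac1e.$$

For $x\ne x_0$, let $k_x$ count the code boundaries in the interior of its interval, and set $k_{x_0}=0$. There are $N-1$ boundaries, so $\sum_xq(x)k_x\le2$. By Jensen's inequality, the points other than $x_0$ contribute at most $\sum_xq(x)\log(1+k_x)\le\log3$.

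Both couplings have the same code entropy. Comparing with (9) and using (8), the minimizer satisfies

$$I^*-I_q\ge\sigma-\frac2e-\log3>\sigma-2.\qquad\square$$

### B.5 Two Samples

*Proof of Proposition 1.* In a consistent model, $w(x,z)=q(x)$ at every atom. Such a model has no crossings exactly when its support is monotone, with the data ordered by $(q(x),x)$. The unique coupling with this property lays out both distributions in these orders on $[0,1]$ and couples them by overlap. It has objective value zero, so it is the unique minimizer.

Define $A$ and $B$ as in the proof of Theorem 4. For every $t$, this coupling attains the upper bound

$$\Pr(A>t,\,B>t)\le\min\{\Pr(A>t),\Pr(B>t)\}.$$

It therefore maximizes $\mathbb E\,\bar\imath$ over all couplings. By (2), $I^*-I_q\le\mathbb E\log(1/c)$.

Charge each atom to the shorter of its two intervals, breaking ties arbitrarily. An atom of mass $\ell$ charged to an interval $J$ contributes $\ell\log(|J|/\ell)\le|J|/e$. Each $J$ is charged at most twice, since it overlaps at most two intervals of the other partition that are at least as long as it is. The intervals of the two partitions have total length $2$, so $\mathbb E\log(1/c)\le4/e$. □
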